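# UNIFORM APPROXIMATION OF MATÉRN-TYPE GAUSSIAN FIELDS: EXPLICIT SUBSPACES AND SHARP ASYMPTOTICS OF THE WIDTHS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We approximate the paths of a centered Gaussian field on $[0,1]^d$ from a fixed $n$-dimensional space, in a weighted supremum norm. The covariance is assumed to be a compact perturbation of a Matérn covariance. This covers fractional Brownian fields and the processes with Sacks-Ylvisaker regularity of order zero. We prove that the average Kolmogorov widths are asymptotically equal to a power of $n$ times an explicit functional of the weight times a constant. The constant depends only on dimension and smoothness; its value is not determined. We also show that a reordering of the trigonometric system, given by a closed formula, attains the optimal order for every smoothness. For Brownian motion the error is of order $1/\sqrt n$. This answers a question of Müller-Gronbach and Ritter.

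KEYWORDS: Average Kolmogorov widths, Brownian motion, Matérn fields, Sacks-Ylvisaker conditions, Weyl sums, uniform norm.

## 1. INTRODUCTION

Let $X$ be a centered Gaussian field with continuous paths on $D=[0,1]^d$. We ask which $n$ functions are best suited to represent its paths uniformly, and what accuracy they achieve.

Fix a continuous weight $w\ge0$, not identically zero. For a subspace $V\subset C(D)$ and $1\le p<\infty$ put

$$\operatorname{dist}_w(h,V)=\inf_{v\in V}\sup_{t\in D}w(t)\,|h(t)-v(t)|,\qquad e_p(X,V)=\big(E\operatorname{dist}_w(X,V)^p\big)^{1/p}.$$

We drop the index $w$ if $w=1$. The average Kolmogorov widths of $X$ are

$$d_{n,p}(X,w)=\inf_{\dim V\le n}e_p(X,V).$$

The notation $a_n\approx b_n$ means $a_n/b_n\to1$.

For $d=1$ and processes with the regularity of Brownian motion, Müller-Gronbach and Ritter (1995) proved that the best reconstruction from $n$ values has error $\approx(\frac12\int w^2)^{1/2}(\ln n/n)^{1/2}$. Arbitrary linear functionals give the same order, see Maiorov and Wasilkowski (1996). In contrast, Maiorov (1993) showed nonconstructively that the widths of Brownian motion are of order $1/\sqrt n$. In their Remark 4, Müller-Gronbach and Ritter point out that no explicit subspaces were known to improve on $\sqrt{\ln n/n}$.

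We give such subspaces. Let $\langle u\rangle$ be the distance from $u$ to the nearest integer. Arrange the frequencies $k=0,1,2,\dots$ by the size of

$$k^8\,\langle\sqrt2\,k^2\rangle ,$$

and list the nonzero functions $\cos\pi kt$ and $\sin\pi kt$ in this order. The first $n$ of them approximate Brownian motion with error $O(1/\sqrt n)$.

We also obtain the counterpart for widths of the asymptotic formula above. Suppose that the covariance of $X$ is a compact perturbation of the Matérn covariance of Sobolev order $s>d/2$, and put $\alpha=s/d-1/2$. Then

$$d_{n,p}(X,w)\approx\kappa\,\Big(\int_D w^{1/\alpha}(t)\,dt\Big)^{\alpha}\,n^{-\alpha},$$

where $0<\kappa<\infty$ depends only on $d$ and $s$. For given $d$, $s$ and $w$, one sequence of subspaces is asymptotically optimal for all these fields, even pathwise. In each dimension, one explicit ordering of the trigonometric system attains the order $n^{-\alpha}$ for all $s$. We do not compute $\kappa$, and we do not claim that the trigonometric spaces attain it.

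Earlier results on average widths outside Hilbert norms mainly concern orders of magnitude. See Ritter (2000) and Creutzig (2002), and for linear widths Wang (2016) and Ling and Wang (2026). The existence of asymptotic constants is known for two related quantities of fractional Brownian motion: small ball probabilities (Li and Linde, 1998) and quantization errors (Dereich and Scheutzow, 2006). As in those problems, we repeat a good solution on many small cubes. The difficulty is that a fixed subspace fails on a positive fraction of the cubes. These failures have to be repaired with few extra dimensions, chosen before their location is known.

The worst case analogue of Maiorov's theorem is due to Kashin (1977) and uses random subspaces. Expander graphs give partial deterministic substitutes, see Guruswami, Lee and Razborov (2010) and Guruswami, Manohar and Mosheiff (2021). The use of exponential sums for widths goes back to Ismagilov (1974), and the dyadic discretization below is Maiorov's method.

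Our main tool, Lemma 2, shows that for Gaussian data a weak bound on individual matrix entries can replace Kashin's theorem. Its proof uses repeated truncation. This device appears in Lyubarskii and Vershynin (2010) under a worst case uncertainty principle, and in peak reduction by reserved frequencies, see Tellado (2000). Entrywise bounds are used for random sparse vectors, with logarithmic losses, by Candès and Romberg (2006) and Tropp (2008). Related iterations are analyzed by Dudeja, Lu and Sen (2023) in terms of empirical distributions. Our analysis controls the largest coordinate and loses no logarithm.

Section 2 contains the assumptions and the theorems, and Section 3 the proofs.

## 2. RESULTS

Fix $s>d/2$ and put

$$\beta=s-d/2,\qquad \alpha=\beta/d .$$

A stationary kernel has spectral density $f$ if it equals $(2\pi)^{-d}\int e^{i\xi\cdot(t-u)}f(\xi)\,d\xi$. Let $M$ be the Matérn kernel on $D$, with spectral density $(1+|\xi|_2^2)^{-s}$. Its reproducing kernel Hilbert space $W=H(M)$ is the Sobolev space $W_2^s(D)$.

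Let $R$ be the covariance kernel of $X$. Our first condition is

(A) $H(R)\subset W$.

Under (A) there is a unique bounded positive semidefinite operator $C_R$ on $W$ with

$$R(t,u)=(C_RM(t,\cdot),M(u,\cdot))_W,$$

see Aronszajn (1950). Our second condition is

(B) $C_R-\mathrm{Id}$ *is compact.*

By Lemma 1, both conditions hold in the following cases.

(i) $X$ is stationary, with a spectral density $f$ such that $|\xi|_2^{2s}f(\xi)\to1$ at infinity.

(ii) $X$ is a fractional Brownian field of index $\beta\in\,]0,1[$, normalized so that its increments have spectral density $|\xi|_2^{-2s}$.

(iii) $d=s=1$, and $R$ satisfies the Sacks-Ylvisaker conditions of order zero, as normalized in Müller-Gronbach and Ritter (1995). Standard Brownian motion is an example.

For $\nu\in\mathbb Z^d$ let $|\nu|$ be the maximum norm, and define the height

$$\operatorname{ht}(\nu)=|\nu|\;\langle\sqrt2\,\nu\cdot\nu\rangle^{1/(8d)} .$$

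Only finitely many frequencies lie below any given height, see Lemma 3. Take the constant function and, for each pair $\pm\nu\ne0$, the functions $\cos(\pi\nu\cdot t)$ and $\sin(\pi\nu\cdot t)$. List them by nondecreasing height, with ties broken arbitrarily. Let $U_n$ be the span of the first $n$.

**Theorem 1.** *Let $s>d/2$ and assume* (A). *For every $1\le p<\infty$ there is a constant $c$ such that*

$$e_p(X,U_n)\le c\,n^{-\alpha},\qquad n\ge1.$$

The spaces $U_n$ depend only on $d$. The next theorem shows that their order is optimal under (B).

**Theorem 2.** *There is a finite constant $\kappa=\kappa(d,s)$ such that, under* (A) *and* (B) *and for every $1\le p<\infty$,*

$$d_{n,p}(X,w)\approx\kappa\, I(w)^\alpha\,n^{-\alpha},\qquad\text{where}\quad I(w)=\int_Dw^{1/\alpha}(t)\,dt .$$

*With $\omega_d$ the volume of the Euclidean unit ball,*

$$\kappa\ge\frac12\Big(\frac\pi\alpha\Big)^{1/2}\Big(\frac{\omega_d^{1/d}}{2\pi}\Big)^{s}. \tag{1}$$

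In case (iii) this reads

$$d_{n,p}(X,w)\approx\kappa\Big(\int_0^1w^2(t)\,dt\Big)^{1/2}\frac1{\sqrt n},\qquad \kappa\ge\frac1{\sqrt{2\pi}} .$$

**Theorem 3.** *There are subspaces $V_n^*$ with $\dim V_n^*\le n$, depending only on $d$, $s$ and $w$, such that for every $X$ satisfying* (A) *and* (B)

$$\lim_{n\to\infty}n^\alpha\operatorname{dist}_w(X,V_n^*)=\kappa\,I(w)^\alpha$$

*almost surely and in $p$th mean for all $p<\infty$. For every such $X$ and any deterministic subspaces $V_n$ with $\dim V_n\le n$,*

$$\liminf_{n\to\infty}n^\alpha\operatorname{dist}_w(X,V_n)\ge\kappa\,I(w)^\alpha\qquad\text{almost surely.}$$

*Remark 1.* The proof of Theorem 2 describes subspaces that come within any prescribed factor $1+\varepsilon$ of the widths. They combine the trigonometric spaces with smoothed copies of one fixed finite-dimensional space. The copies sit on small cubes whose density is approximately proportional to $w^{1/\alpha}$. In case (iii) this is the density $w^2$ of the optimal sampling points. The fixed space comes from the definition of $\kappa$, and we have no formula for it.

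*Remark 2.* The arithmetic of $\sqrt2$ serves only to count frequencies and to make certain matrix entries small. Let $0<\eta<1$, and let $P$ be any orthogonal projector in $\mathbb R^N$ with

$$|P_{ij}-\eta\,\delta_{ij}|\le(\ln N)^{-3}\qquad\text{for all } i,j.$$

Apply Lemma 2 with $K=\mathrm{Id}-P/\eta$. For $N\ge N(\eta)$, a standard Gaussian vector then has mean distance at most $c\sqrt{\ln(2/\eta)}$ from the range of $P$ in the maximum norm, with an absolute constant $c$.

## 3. PROOFS

We write $|x|_2$ and $|x|_\infty$ for norms of vectors, and $\|\cdot\|_p$ for norms of random variables. The letter $c$ denotes positive constants that may depend on $d,s,p,w$ and the fields involved. For kernels, $R\ll R'$ means that $R'-R$ is positive semidefinite. Under (A) this is equivalent to $C_R\le C_{R'}$.

We use three standard facts, see Anderson (1955) and Pisier (1986). Let $\varrho$ be a continuous seminorm on $C(D)$. First, if centered Gaussian fields $X,X'$ have kernels $R\ll R'$, then $P(\varrho(X)>u)\le P(\varrho(X')>u)$ for all $u$. This is Anderson's inequality. Second, if $\varrho\le\gamma$ on the unit ball of $H(R)$, then

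$$P(|\varrho(X)-E\varrho(X)|>u)\le2\exp(-cu^2/\gamma^2). \tag{2}$$

Third, for a standard Gaussian vector $g$, a Lipschitz function $G$ and $q\ge2$,

$$\|G(g)-EG(g)\|_q\le2\sqrt q\;\big\|\,|\nabla G(g)|_2\big\|_q . \tag{3}$$

**Lemma 1.** *Conditions* (A) *and* (B) *hold in cases* (i)–(iii).

*Proof.* Condition (B) says that the essential spectrum of $C_R$ is $\{1\}$.

(i) Let $f_M$ be the Matérn density. For $\varepsilon>0$ we have $|f-f_M|\le\varepsilon f_M+f^0$, where $f^0\ge0$ is even, integrable and compactly supported. Let $R^0$ be the kernel with density $f^0$. Derivatives of each order are uniformly bounded on the unit ball of $H(R^0)$, so this ball is relatively compact in $W$. Hence (A) holds, $C_{R^0}$ is compact, and

$$\pm(C_R-\mathrm{Id})\le\varepsilon\,\mathrm{Id}+C_{R^0}.$$

Letting $\varepsilon\to0$ gives (B).

(ii) Split the spectral representation at $|\xi|_2=1$. Then $X=X_1-X_1(0)+X_2$ with independent $X_1,X_2$, where $X_1$ is of type (i). The operator belonging to $X_2$ is compact, for the same reason as $C_{R^0}$. Subtracting $X_1(0)$ changes the operator of $X_1$ by finite rank.

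(iii) Let $P$ be piecewise linear interpolation on a partition of mesh $\Delta$. It is a bounded operator of finite rank on $W$. Let $R_\Delta$ be the kernel of $X-PX$, and let $L_\Delta$ be the corresponding kernel for the Brownian bridge. Lemma 2 and formula (13) of Müller-Gronbach and Ritter (1995) estimate two independent summands of $X-PX$. Together they give

$$(1-c\Delta)L_\Delta\ll R_\Delta\ll(1+c\Delta)L_\Delta .$$

The kernel $M(t,u)=e^{-|t-u|}/2$ is also of type (iii). Therefore $R_\Delta$ lies between the multiples $1\pm c\Delta$ of the kernel with operator $(\mathrm{Id}-P)(\mathrm{Id}-P)^*$. Since $PX$ takes values in a finite-dimensional subspace of $W$, condition (A) follows. The operator $C_R-C_{R_\Delta}$ has finite rank, so the essential spectrum of $C_R$ lies in $[1-c\Delta,1+c\Delta]$. Let $\Delta\to0$. $\square$

**Lemma 2.** *Let $K$ be a real $N\times N$ matrix with Euclidean operator norm at most $\Lambda$, where $\Lambda\ge1$, and with $|K_{ij}|\le\mu$ for all $i,j$. Let $\mathcal E$ be the range of $\mathrm{Id}-K$. Let $x=F(g)\in\mathbb R^N$, where $g$ is a standard Gaussian vector and $F$ is odd and $1$-Lipschitz for the Euclidean norms. Let $t\ge0$, $0<\tau\le1$ and $q\ge\max(4,\ln N)$, and put*

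$$b=8\Lambda/\tau,\qquad \ell=\lceil\log_2\log_2q\rceil .$$

*If*

$$\max_iP(|x_i|>t)\le b^{-22} \tag{4}$$

*and*

$$\mu\le q^{-2}\,b^{-4\ell-10}, \tag{5}$$

*then*

$$\Big\|\inf_{y\in\mathcal E}|x-y|_\infty\Big\|_q\le t+4\tau .$$

Note that (4) holds with $t=7\sqrt{\ln b}$ if $F$ is linear.

*Proof.* Put $\tau_k=2^{-k}\tau$, $t_0=t$, and $t_k=\tau_k$ for $k\ge1$. Let

$$\phi_k(u)=\operatorname{sign}(u)\,(|u|-t_k-\tau_k)_+ ,$$

acting on vectors coordinatewise, and define

$$x^{(0)}=x,\qquad x^{(k+1)}=K\phi_k(x^{(k)}).$$

Then

$$x^{(k)}=\big(x^{(k)}-\phi_k(x^{(k)})\big)+(\mathrm{Id}-K)\phi_k(x^{(k)})+x^{(k+1)}.$$

The first term has maximum norm at most $t_k+\tau_k$, and the second lies in $\mathcal E$. Thus

$$\inf_{y\in\mathcal E}|x-y|_\infty\le t+3\tau+|x^{(\ell+1)}|_\infty . \tag{6}$$

As a function of $g$, the vector $x^{(k)}$ is odd and $\Lambda^k$-Lipschitz. In particular it has mean zero. Put

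$$a_k=\max_jP(|x^{(k)}_j|>t_k)^{1/2}.$$

Fix $i$ and $k$, let $\chi(u)=\min\{1,(|u|-t_k)_+/\tau_k\}$, and consider

$$G=\Big(\sum_jK_{ij}^2\,\chi(x_j^{(k)})^2\Big)^{1/2}.$$

If $\chi(x_j^{(k)})<1$ at some point $g$, then $\phi_k(x_j^{(k)})$ vanishes near that point. The Cauchy-Schwarz inequality, applied to the other indices, gives

$$|\nabla x_i^{(k+1)}|_2\le\Lambda^kG\qquad\text{almost everywhere.}$$

The rows of $K$ have Euclidean norm at most $\Lambda$, so $EG\le\Lambda a_k$. Moreover, $G$ is Lipschitz with constant $\mu\Lambda^k/\tau_k$. Apply (3) to $x_i^{(k+1)}$ and then to $G$. For $\rho\ge2$ we obtain

$$\begin{aligned}\|x_i^{(k+1)}\|_\rho&\le2\sqrt\rho\,\Lambda^k\big(\Lambda a_k+2\sqrt\rho\,\mu\Lambda^k/\tau_k\big)\\&\le\frac\rho4\,\tau_{k+1}\,b^{2k+2}\,(a_k+\mu).\end{aligned} \tag{7}$$

With $\rho=4$, Markov's inequality yields

$$a_{k+1}\le b^{4k+4}(a_k+\mu)^2 .$$

Put $\delta_k=b^{-4k-10}\,2^{-2^k}$. By (4), $a_0\le\delta_0$. Since $q\le2^{2^\ell}\le q^2$, condition (5) gives $\mu\le\delta_k$ for $k\le\ell$. Also $4b^{4k+4}\delta_k^2\le\delta_{k+1}$. By induction, $a_\ell\le\delta_\ell$.

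Finally use (7) with $\rho=q$. As $N^{1/q}\le e$,

$$\big\|\,|x^{(\ell+1)}|_\infty\big\|_q\le e\cdot\frac q4\,\tau\, b^{2\ell+2}\cdot2\delta_\ell\le\tau .$$

Now (6) completes the proof. $\square$

For an integer $m\ge1$, let $T_m$ be the space of real trigonometric polynomials of period 2 whose frequencies have height at most $m$. It contains all frequencies with $|\nu|\le m$. For $\eta>0$ put

$$\psi_\eta(u)=\sum_{j\in\mathbb Z}\eta^{-1}\big(1-|u-j|/\eta\big)_+ .$$

**Lemma 3.** *For integers $r\ge2$ and all $t\in\mathbb R^d$,*

$$\Big|(2r+1)^{-d}\sum_{|\nu|\le r}\big(\psi_\eta(\sqrt2\,\nu\cdot\nu)-1\big)e^{i\pi\nu\cdot t}\Big|\le c\,\eta^{-3/2}\Big(\frac{\ln r}r\Big)^{1/2}. \tag{8}$$

*Furthermore, $\dim T_m\le c_1m^d$ with $c_1=c_1(d)$. Hence $T_m\subset U_n$ whenever $n\ge c_1m^d$.*

*Proof.* Since $|2j^2-l^2|\ge1$ for integers $j\ge1$ and $l$, we have

$$\langle\sqrt2\,j\rangle\ge1/(4j). \tag{9}$$

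Let $l\ne0$ be an integer and $u\in\mathbb R$. Expanding the square and summing geometric series gives

$$\Big|\sum_{|k|\le r}e^{2\pi i(l\sqrt2k^2+uk)}\Big|^2\le2r+1+\sum_{h=1}^{2r}\langle2hl\sqrt2\rangle^{-1}\le c\,|l|\,r\ln r .$$

The last step holds because, by (9), the points $2hl\sqrt2$ with $0\le h\le2r$ are $1/(16|l|r)$-separated modulo one.

The function $\psi_\eta$ has mean one, and its $l$th Fourier coefficient is at most $\min\{1,(l\eta)^{-2}\}$ in modulus. Insert its Fourier series in (8). For each $l$ the sum over $\nu$ is a product of $d$ sums. Estimate one of them as above and the others trivially. Since

$$\sum_{l\ne0}|l|^{1/2}\min\{1,(l\eta)^{-2}\}\le c\,\eta^{-3/2},$$

we get (8).

By (9), $\operatorname{ht}(\nu)\le m$ implies $|\nu|\le c\,m^{d/(d-1/4)}$. Consider such frequencies in a shell $r/2<|\nu|\le r$, where $r=2^jm$ and $j\ge1$. They satisfy

$$\langle\sqrt2\,\nu\cdot\nu\rangle\le\eta:=\max\{(2m/r)^{8d},\,r^{-1/3}\},$$

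and so $4\eta\,\psi_{2\eta}(\sqrt2\,\nu\cdot\nu)\ge1$. By (8) with $t=0$, their number is at most

$$c\,2^{-7dj}m^d+c\,r^{d-1/3}(\ln r)^{1/2}.$$

Summation over the relevant shells gives $O(m^d)$, because $d-1/3<d-1/4$. $\square$

We now connect Lemmas 2 and 3. Let $m\le r<r'$ be integers. Let $\mathcal G$ be the equidistant grid with $N=(2r'+1)^d$ points on the torus $\mathbb R^d/2\mathbb Z^d$. The functions $e_\nu(t)=e^{i\pi\nu\cdot t}$ with $|\nu|\le r'$ restrict to an orthogonal basis of $\mathbb C^{\mathcal G}$. Define

$$K(e_\nu|_{\mathcal G})=\big(1-\psi_\eta(\sqrt2\,\nu\cdot\nu)\big)\,e_\nu|_{\mathcal G},\qquad \eta=\tfrac12(m/r')^{8d},$$

$$S(e_\nu|_{\mathcal G})=\prod_{i=1}^d\min\Big\{1,\frac{r'-|\nu_i|}{r'-r}\Big\}\;e_\nu .$$

Both operators map real vectors to real vectors or functions. They have the following properties.

(a) $S$ recovers every polynomial with frequencies $|\nu|\le r$ from its grid values. It maps the range $\mathcal E$ of $\mathrm{Id}-K$ into $T_m$, by the choice of $\eta$.

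(b) $\sup|Sx|\le\big((r'+r)/(r'-r)\big)^d\,|x|_\infty$. Indeed, $Sx(t)$ is the grid average of $x(u)\prod_i\Psi(t_i-u_i)$, where

$$\Psi=(r'\mathcal F_{r'}-r\mathcal F_r)/(r'-r).$$

The Fejér kernels $\mathcal F_r,\mathcal F_{r'}$ are nonnegative, and all their translates have grid average one. We also note that $|\Psi(u)|\le c/((r'-r)u^2)$ for $|u|\le1$.

(c) $K$ has norm at most $\Lambda=2(r'/m)^{8d}$. If $r'\le4^{\sqrt{\ln m}}\,m$ and $m$ is large, then (8) bounds its entries by $\mu=m^{-1/3}$. For fixed $\tau$ and $p$ and for $q=\max(4,p,\ln N)$, the right side of (5) is $m^{-o(1)}$ in this range. So (5) holds for all large $m$.

Next we choose a convenient reference field. Multiply the Matérn covariance function on $\mathbb R^d$ by a smooth, even, positive definite function that equals one at zero and has support in $]-1,1[^d$. Let $Y$ be the stationary Gaussian field with the resulting covariance. Its spectral density $f_1$ is the convolution of the Matérn density with a rapidly decreasing probability density. Thus $f_1$ is positive and continuous, and $|\xi|_2^{2s}f_1(\xi)\to1$. The reproducing kernel Hilbert space of $Y$ on $D$ is therefore $W$, with an equivalent norm.

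For $L>0$, the field $Y_L(t)=L^{-\beta}Y(Lt)$ has spectral density

$$f_L(\xi)=L^{-2s}f_1(\xi/L).$$

It satisfies (A) and (B) by Lemma 1. Its restrictions to sets at mutual distance greater than $1/L$ in the maximum norm are independent.

For $L\ge1$ let $\widetilde Y_L$ be the periodic Gaussian field with covariance function $\sum_\nu2^{-d}f_L(\pi\nu)\,e_\nu$. By Poisson summation, $\widetilde Y_L$ and $Y_L$ have the same law on every cube of side at most one. All cubes are parallel to the axes.

*Proof of Theorem 1.* By (A) and Anderson's inequality it suffices to treat $X=\widetilde Y_1$ and $w=1$. Let $m$ be large. The part of $X$ with frequencies $|\nu|\le m$ belongs to $T_m$. For $j\ge1$ let $X^{(j)}$ be the part with $2^{j-1}m<|\nu|\le2^jm$.

Use the grid with $r=2^jm$ and $r'=2r$. The covariance matrix of the grid values of $X^{(j)}$ has nonzero eigenvalues

$$N2^{-d}f_1(\pi\nu)\le c\,r^{-2\beta}.$$

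Suppose that $j\le\sqrt{\ln m}$. Apply Lemma 2 to the normalized grid values, with $\tau=1$ and $t=7\sqrt{\ln b}\le c\sqrt j$. By (a)–(c),

$$\|\operatorname{dist}(X^{(j)},T_m)\|_p\le c\,j\,(2^jm)^{-\beta}. \tag{10}$$

If $j>\sqrt{\ln m}$, then (b) and the usual bound for Gaussian maxima give

$$\big\|\sup|X^{(j)}|\big\|_p\le c\,r^{-\beta}\sqrt{\ln r},$$

so (10) holds again. Summing over $j$ yields $e_p(X,T_m)\le c\,m^{-\beta}$. Take $m=\lfloor(n/c_1)^{1/d}\rfloor$ and use Lemma 3. $\square$

For $n\ge3$ put $U_n^0=U_{\lfloor n/\ln n\rfloor}$. Adding this space costs only $o(n)$ dimensions.

**Lemma 4.** *Let $X$ and $X'$ satisfy* (A) *and* (B), *and let $w\ge0$ be any bounded weight. There are numbers $\gamma_n=O(n^{-\alpha}e^{-c\sqrt{\ln n}})$ such that every finite-dimensional $V\supset U_n^0$ satisfies*

$$P\big(|\operatorname{dist}_w(X,V)-e_1(X,V)|>u\big)\le2\exp(-u^2/\gamma_n^2), \tag{11}$$

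*and, for every $\varepsilon>0$,*

$$e_1(X,V)\le(1+\varepsilon)\,e_1(X',V)+c(\varepsilon)\,\gamma_n . \tag{12}$$

*Proof.* Let $\|h\|_W\le1$. Then $h$ extends to an element of bounded norm in the reproducing kernel Hilbert space of $\widetilde Y_1$. Split this extension into dyadic parts as above. The grid vector $x$ of the $j$th part satisfies $|x|_2\le c\,(2^jm)^{-\beta}$.

For $j\le\sqrt{\ln m}$, let $y$ consist of the entries of $x$ with modulus above $\sqrt\mu\,|x|_2$. Then $\sum|y_i|\le|x|_2/\sqrt\mu$, and hence

$$|x-(\mathrm{Id}-K)y|_\infty\le2\sqrt\mu\,|x|_2 .$$

For larger $j$ use $|x|_\infty\le|x|_2$. By (a)–(c),

$$\operatorname{dist}(h,T_m)\le c\,m^{-\beta}\big(m^{-1/6}+2^{-\beta\sqrt{\ln m}}\big).$$

Thus $\operatorname{dist}_w(h,U_n^0)=O(n^{-\alpha}e^{-c\sqrt{\ln n}})$, uniformly in $h$. Now (2) gives (11).

Let $R,R'$ be the kernels of $X,X'$. The operator $C_R-(1+\varepsilon)^2C_{R'}$ is a compact perturbation of a negative multiple of the identity, so its positive part has finite rank. Therefore

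$$R\ll(1+\varepsilon)^2R'+\sum_{i}h_i\otimes h_i \tag{13}$$

with finitely many $h_i\in W$. Anderson's inequality and the bound for $\operatorname{dist}_w(h_i,U_n^0)$ give (12). $\square$

*Proof of Theorem 2.* By Lemma 4, the lower and upper limits of $n^\alpha d_{n,p}(X,w)$ depend neither on $p$ nor on $X$. Call them $\underline\kappa(w)$ and $\overline\kappa(w)$. They are finite by Theorem 1. Define $\kappa=\underline\kappa(1)$.

*Step 1: $\overline\kappa(1)=\kappa$.* Fix $0<\varepsilon<1/4$. We consider $n=kL^d$, where $k$ is chosen below and the integer $L$ tends to infinity. Put $m=\lfloor(\varepsilon n/c_1)^{1/d}\rfloor$, so that $\dim T_m\le\varepsilon n$.

By (10) there is an integer $J=J(\varepsilon)$ such that, for large $n$, the part of $\widetilde Y_1$ with $|\nu|>r:=2^Jm$ has mean distance at most $\varepsilon n^{-\alpha}$ from $T_m$. The part with $|\nu|\le m$ lies in $T_m$. Let $Z$ be the remaining part.

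Take $r'=\lceil1/\varepsilon\rceil r$, and let $x$ be the vector of grid values of $Z$. Its covariance matrix has norm at most $cNm^{-2s}\le\sigma^2n^{-2\alpha}$, with $\sigma=\sigma(\varepsilon)\ge1$. The bound $\Lambda$ in (c) is also independent of $k$ and $L$. Put

$$\tau=\varepsilon/\sigma,\qquad\delta=(8\Lambda/\tau)^{-22}.$$

By the definition of $\kappa$ and (11), there are arbitrarily large $k$ and spaces $V\subset C(D)$ with

$$\dim V\le(1+\varepsilon)k,\qquad P\big(\operatorname{dist}(Y,V)>(\kappa+\varepsilon)k^{-\alpha}\big)\le\delta . \tag{14}$$

Fix such $k$ and $V$, with $k$ so large that

$$f_1(\pi\nu)\le(1+\varepsilon)^2f_L(\pi\nu)\qquad\text{for all }L\ge1\text{ and }|\nu|>m. \tag{15}$$

This is possible because $|\nu|>m$ implies $|\nu|/L>(\varepsilon k/c_1)^{1/d}$.

For large $L$, cover $[-\varepsilon,1+\varepsilon]^d$ by at most $(1+3\varepsilon)^dL^d$ half-open cubes $Q$ of side $1/L$ that are disjoint on the torus. Let $V_Q$ be the copy of $V$ on $Q$, restricted to $Q\cap\mathcal G$. Put

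$$\mathcal C_Q=V_Q+\{y:|y|_\infty\le(1+\varepsilon)(\kappa+\varepsilon)n^{-\alpha}\}\subset\mathbb R^{Q\cap\mathcal G}.$$

This set is closed, convex and symmetric. On $Q$ the field $\widetilde Y_L$ is a rescaled copy of $L^{-\beta}Y$, and $L^{-\beta}k^{-\alpha}=n^{-\alpha}$. So (14), (15) and Anderson's inequality give

$$P(x|_Q\notin\mathcal C_Q)\le\delta .$$

Write $x=y+z+x'$ as follows. The vector $x'$ is the part of $x$ outside all the cubes. On each $Q$, the vector $y$ is the Euclidean projection of $x|_Q$ onto $\mathcal C_Q$, and $z=x-y$.

The identity minus the projection onto a closed convex symmetric set is odd and $1$-Lipschitz. Hence $\sigma^{-1}n^\alpha z$ is an odd $1$-Lipschitz function of a standard Gaussian vector. Each of its coordinates is nonzero with probability at most $\delta$. Lemma 2 applies with $t=0$ and gives, for large $L$,

$$E\inf_{v\in\mathcal E}|z-v|_\infty\le4\varepsilon\,n^{-\alpha}.$$

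The support of $x'$ has distance at least $\varepsilon$ from $D$. The decay of $\Psi$ noted in (b) implies

$$E\sup_D|Sx'|\le c(\varepsilon)\,E|x|_\infty/r'=o(n^{-\alpha}).$$

Since $Z=Sx$, properties (a) and (b) show that $V'=T_m+S(\bigoplus_QV_Q)$ satisfies

$$n^\alpha E\operatorname{dist}(Y,V')\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^d\big((1+\varepsilon)(\kappa+\varepsilon)+4\varepsilon\big)+\varepsilon+o(1).$$

Its dimension is at most $((1+\varepsilon)(1+3\varepsilon)^d+\varepsilon)\,n$. Consecutive numbers $kL^d$ have ratio tending to one. Letting $\varepsilon\to0$ proves $\overline\kappa(1)\le\kappa$.

*Step 2: $\overline\kappa(w)\le\kappa I(w)^\alpha$.* On a cube $Q\subset D$ of side $\lambda$, the field $Y$ is a rescaled copy of $\lambda^\beta Y_\lambda$. By Step 1 and (11), there are subspaces of $C(Q)$ of dimension at most $n$ such that $n^\alpha$ times their distance from $Y|_Q$ tends to $\kappa|Q|^\alpha$ in mean.

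Cover $D$ by the relative interiors of finitely many closed cubes $Q_i\subset D$, and choose $w_i>\max_{Q_i}w$, such that

$$\sum_iw_i^{1/\alpha}|Q_i|\le I(w)+\varepsilon .$$

On $Q_i$ take the above subspace $V_i$ for the dimension $\lfloor nw_i^{1/\alpha}|Q_i|/(I(w)+\varepsilon)\rfloor$. Let $(\varphi_i)$ be a continuous partition of unity subordinate to the cover. Then $\sum_i\varphi_iV_i$ has dimension at most $n$, and

$$\operatorname{dist}_w\Big(Y,\sum_i\varphi_iV_i\Big)\le\max_i\,w_i\operatorname{dist}(Y|_{Q_i},V_i). \tag{16}$$

After multiplication by $n^\alpha$, every term of the maximum tends in mean to $\kappa(I(w)+\varepsilon)^\alpha$. Let $\varepsilon\to0$.

*Step 3: $\underline\kappa(w)\ge\kappa I(w)^\alpha$.* We may assume $\kappa>0$. We turn a subspace for the weight $w$ into one for the weight $1$. Fix a small $\varepsilon>0$ and put $I'=(1-\varepsilon)I(w)$.

There are two finite families $(Q_i)$ and $(Q_i')$, each consisting of disjoint closed cubes in $D$, with

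$$\sum_i|Q_i'|\ge1-\varepsilon,\qquad |Q_i|\min_{Q_i}w^{1/\alpha}\ge I'\,|Q'_i| . \tag{17}$$

To see this, take a partition into cubic cells for which the lower Riemann sum of $w^{1/\alpha}$ exceeds $I'$. Fill each cell on which $w^{1/\alpha}$ has minimum $a>0$ with disjoint cubes of volume $I'/(al^d)$. For large $l$ at least $l^d$ cubes fit altogether. Keep $l^d$ of them as the $Q_i$. Obtain the $Q_i'$ by slightly shrinking the cells of the partition of mesh $1/l$.

Let $D'=\bigcup_iQ_i'$, and let $\theta_i$ map $Q_i'$ onto $Q_i$ by a translation and a dilation of ratio $\lambda_i$. Define $\Phi:C(D)\to C(D')$ by

$$\Phi h=\lambda_i^{-\beta}\,h\circ\theta_i\quad\text{on }Q_i'.$$

By (17), $\sup_{D'}|\Phi h|\le(I')^{-\alpha}\sup_Dw|h|$.

Fix $L$ so large that, within each family, the restrictions of $Y_L$ to the cubes are independent. Then $\Phi Y_L$ has independent pieces, and the piece on $Q_i'$ is distributed as $Y_{\lambda_iL}$. Apply (13) to $Y_L$ and $Y_{\lambda_iL}$ on each cube. Anderson's inequality provides a fixed finite-dimensional space $V_0\subset C(D')$ such that, for every finite-dimensional $V\subset C(D)$,

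$$E\operatorname{dist}(Y_L|_{D'},\Phi V+V_0)\le(1+\varepsilon)\,(I')^{-\alpha}\,E\operatorname{dist}_w(Y_L,V). \tag{18}$$

We use (18) for nearly optimal spaces $V$ of dimension at most $n$, along a sequence of $n$ that realizes $\underline\kappa(w)$.

To treat the rest of $D$, choose a continuous weight $0\le v\le1$ with $I(v)\le2\varepsilon$ that equals one on a neighborhood of $D\setminus\operatorname{int}D'$. By Step 2 there are spaces of dimension at most $\sqrt\varepsilon\,n$ whose mean $v$-weighted distance from $Y_L$ is at most

$$\big(\kappa(2\sqrt\varepsilon)^\alpha+o(1)\big)\,n^{-\alpha}.$$

Extend a basis of $\Phi V+V_0$ continuously to $D$, and add $U_n^0$ to both spaces. By (11), with the weights $1_{D'}$ and $v$, the two distances differ from their means by $o(n^{-\alpha})$ in mean. Join the spaces by a partition of unity as in (16). The result has dimension at most $(1+\sqrt\varepsilon+o(1))\,n$, so

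$$\kappa\,(1+\sqrt\varepsilon)^{-\alpha}\le\max\big\{(1+\varepsilon)(I')^{-\alpha}\,\underline\kappa(w),\ \kappa\,(2\sqrt\varepsilon)^\alpha\big\}.$$

Letting $\varepsilon\to0$ proves the claim.

*Step 4: the bound* (1). Let $R=M$, $w=1$, $\dim V\le n$ and $p>1$. Let $u$ be a measurable choice of a best approximation to $X$ from $V$. Its coefficients in a basis of $V$ are square integrable, since $\sup|u|\le2\sup|X|$. Project them orthogonally onto the Gaussian Hilbert space spanned by $X$. This gives a $V$-valued random function $\bar u$, and $X(t)-\bar u(t)$ is the projection of $X(t)-u(t)$.

For each $t$ there is thus a standard normal variable $\zeta$ with

$$\|X(t)-\bar u(t)\|_2=E\,\zeta\,(X(t)-u(t))\le\|\zeta\|_{p/(p-1)}\;e_p(X,V).$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $M$ on $L_2(D)$. Square and integrate over $D$. The optimality of the Karhunen-Loève expansion gives

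$$\sum_{j>n}\lambda_j\le\|\zeta\|_{p/(p-1)}^2\;e_p(X,V)^2 .$$

By Widom (1963), $\lambda_j\approx(2\pi)^{-2s}(\omega_d/j)^{2s/d}$. The left side is therefore

$$\approx(\omega_d^{1/d}/2\pi)^{2s}\,n^{-2\alpha}/(2\alpha).$$

Minimize over $V$, let $n\to\infty$, and then let $p\to\infty$. Since $\kappa$ does not depend on $p$ and $E|\zeta|=\sqrt{2/\pi}$, we obtain (1). $\square$

*Proof of Theorem 3.* By Theorem 2 there are spaces $V_n'$ of dimension at most $n-\lfloor n/\ln n\rfloor$ with

$$n^\alpha e_1(Y,V_n')\to\kappa I(w)^\alpha.$$

Put $V_n^*=V_n'+U_n^0$. By (12) and Theorem 2, $n^\alpha e_1(X,V_n^*)$ has the same limit for every $X$ satisfying (A) and (B). Estimate (11) gives convergence in every $p$th mean. For $u=\varepsilon n^{-\alpha}$ its right side is summable in $n$, so the Borel-Cantelli lemma gives almost sure convergence.

For arbitrary $V_n$ we have $\operatorname{dist}_w(X,V_n)\ge\operatorname{dist}_w(X,V_n+U_n^0)$. By Theorem 2, the mean of the right side is at least $(\kappa I(w)^\alpha-o(1))\,n^{-\alpha}$. A second application of (11) and the Borel-Cantelli lemma completes the proof. $\square$
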